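# THE COMPLEXITY OF RECOGNIZING ADAPTIVELY GREEDY MATRICES AND STRONGLY PERFECT GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a nonnegative matrix $A$ *adaptively greedy* for $c$ if $c^Tx$ is maximized subject to $Ax\le b$, $x\ge0$, for every $b\ge0$, by a greedy algorithm that selects its next variable according to the set of slack constraints. For $(0,1)$-matrices and $c=\mathbf 1$, recognizing this property is coNP-complete, whereas a successful fixed order can be found in polynomial time if there is one. For weighted graph coloring, the adaptively greedy instances are the strongly perfect graphs of Berge and Duchet. We prove that recognizing strongly perfect graphs is coNP-complete, even among weakly chordal graphs, and that recognizing their minimal forbidden induced subgraphs is DP-complete. Unless NP = coNP, the list of these subgraphs therefore has no description in NP.

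**Key words.** greedy algorithm, linear program, strongly perfect graph, computational complexity

**AMS subject classifications.** 90C27, 05C17, 68Q17

## 1. Introduction

A greedy algorithm for the packing program

$$\max c^Tx\quad\text{s.t.}\quad Ax\le b,\quad x\ge 0, \tag{1.1}$$

raises one variable at a time as far as the constraints allow. One would like to know the matrices for which this succeeds whatever $b$ may be.

Suppose that the variables come in a prescribed order and carry arbitrary upper bounds. Then the answer is a list of forbidden submatrices, found by Hoffman, Kolen, and Sakarovitch (1985) for $(0,1)$-matrices and by Faigle, Hoffman, and Kern (1996) for all nonnegative matrices. In the latter case the obstructions are NP-hard to locate, but each is recognized by evaluating a single sum. Hoffman (1992) treats $(0,1)$-matrices without upper bounds.

We ask whether a matrix admits *any* successful greedy algorithm, if the algorithm may look at the set of slack constraints before it chooses a variable. A classical instance of this question comes from graph coloring. A stable set is *strong* if it meets every maximal clique, and a graph is *strongly perfect* if each of its nonempty induced subgraphs has a strong stable set (Berge and Duchet (1984)). These are exactly the graphs whose weighted coloring program can be solved in this way.

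For perfect graphs, both the forbidden induced subgraphs and a polynomial recognition algorithm are known (Chudnovsky et al. (2005, 2006)). For strongly perfect graphs, to our knowledge, both problems have been open since the class was introduced. Wang (2006) settled the claw-free case, and Chudnovsky, Dibek, and Seymour (2021) found new infinite families of minimal obstructions.

The closest hardness results concern other properties. Recognizing the smaller class of perfectly orderable graphs is NP-complete (Middendorf and Pfeiffer (1990)). It is also hard to decide whether one given graph has a strong stable set (Hoàng (1994); see also Hujdurović, Milanič, and Ries (2019)), but this does not determine the complexity of the hereditary property.

In §2 we separate fixed orders from adaptive choice for $(0,1)$-matrices. The main results are in §3, where the same mechanism is built into graphs. Recognizing strongly perfect graphs is coNP-complete (Theorem 2), and recognizing the minimal obstructions themselves is DP-complete (Theorem 3). So, unless NP = coNP, there is no efficiently checkable list of minimal obstructions such as the strong perfect graph theorem provides.

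## 2. Adaptively greedy matrices

Let $A\in\mathbb R_+^{m\times n}$ have nonempty column supports $E_1,\dots,E_n$, and let $c\ge0$. Column $j$ is *in* a set $R$ of rows if $E_j\subseteq R$, and $R$ is *live* if some column is in $R$. A *rule* $\rho$ assigns to each live set $R$ a column in $R$. Starting from $x=0$, the associated algorithm is

$$\text{WHILE } R=\{i\mid (Ax)_i<b_i\}\text{ is live, raise } x_{\rho(R)}\text{ as far as possible.}$$

The rule *succeeds* if the result is optimal for (1.1) for every $b\ge0$. We call $A$ *adaptively greedy* for $c$ if some rule succeeds. A fixed order of the columns gives the rule that takes the first column in $R$.

Under box constraints $x\le h$, adaptivity gains nothing. The column that a successful rule picks when all constraints are slack can be raised first, without loss, for all positive $b$ and $h$. By continuity, the same holds for all nonnegative $b$ and $h$. Setting its bound to zero and repeating produces a successful fixed order.

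Now drop the box, and let $A$ be a $(0,1)$-matrix with $c=\mathbf 1$. Suppose that rows $i,i'$ and columns $j,k,l$, listed in this way, form the submatrix

$$\begin{pmatrix}1&1&0\\1&0&1\end{pmatrix}, \tag{2.1}$$

and that no column is in $(E_k\cup E_l)\setminus\{i,i'\}$. Then we call $E_j\cup E_k\cup E_l$ an *obstacle* for $j$. For fixed orders, a criterion of the following kind is due to Hoffman (1992). Its proof is the usual primal-dual argument.

**LEMMA 1.** *Let $A$ be a $(0,1)$-matrix and $c=\mathbf 1$. A rule $\rho$ succeeds if and only if no live set $R$ contains an obstacle for $\rho(R)$.*

*Proof.* A *cover* of $R$ is a subset of $R$ that meets the support of every column in $R$. For $j$ in $R$, we claim that $R$ contains an obstacle for $j$ exactly when some minimal cover $T$ of $R$ satisfies $|T\cap E_j|\ge2$.

If $T$ is a minimal cover, each $i\in T$ has a column $k(i)$ in $R$ with $E_{k(i)}\cap T=\{i\}$. For distinct $i,i'\in T\cap E_j$, the set $(E_{k(i)}\cup E_{k(i')})\setminus\{i,i'\}$ misses $T$, so we obtain an obstacle. Conversely, given an obstacle, the complement of $(E_k\cup E_l)\setminus\{i,i'\}$ in $R$ is a cover. Each of its minimal subcovers contains both $i$ and $i'$. This proves the claim.

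Suppose that such a $T$ exists for $j=\rho(R)$. Let $b$ equal $1$ on $T$, $|T|$ on $R\setminus T$, and $0$ elsewhere. The columns $k(i)$ give a solution of value $|T|$. The algorithm first sets $x_j=1$, which leaves total slack at most $|T|-2$ on $T$. Its final value is at most $|T|-1$, so the rule fails.

Now suppose that no such $T$ exists for any live $R$. Let $g(b)$ be the greedy value. We show by induction on the support $R$ of $b$ that $R$ has a cover $T$ with $b(T)\le g(b)$. Optimality then follows from weak duality.

If $R$ is not live, take $T=\emptyset$. Otherwise let the first step have length $\delta$ and leave the slack vector $b'$, with support $R'\subsetneq R$. By induction, $R'$ has a cover $T'$ with $b'(T')\le g(b')$. The set $T'\cup(R\setminus R')$ contains a minimal cover $T$ of $R$. Since $T$ meets $E_{\rho(R)}$ exactly once,

$$b(T)=\delta+b'(T)\le\delta+g(b')=g(b).\qquad\square$$

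**THEOREM 1.** *For $(0,1)$-matrices and $c=\mathbf 1$, one can decide in polynomial time whether some fixed order succeeds, and find one if so. Deciding whether the matrix is adaptively greedy is coNP-complete.*

*Proof.* All obstacles can be listed in polynomial time. By Lemma 1, an order succeeds if and only if every obstacle for a column contains the support of an earlier column. We proceed as Alon et al. (1989) do for Monge sequences: repeatedly append any column each of whose obstacles contains the support of a column already placed. If a successful order exists, its first unplaced column always qualifies, so the procedure does not get stuck.

By Lemma 1 again, $A$ is not adaptively greedy exactly when some live set $R$ contains an obstacle for every column in $R$. Call such a set *blocked*. It is a certificate, so the second problem is in coNP.

For hardness, let $\varphi$ be a CNF formula with nonempty clauses $C_1,\dots,C_r$, where $r\ge3$ and indices are taken modulo $r$. Introduce rows $y_1,\dots,y_r$. Give each occurrence $o$ of a literal its own set $D_o$ of further rows, initially a singleton.

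For each pair $o,o'$ of complementary occurrences, add new rows $d_1,d_2$ to $D_o$ and new rows $d_1',d_2'$ to $D_{o'}$. Create two *conflict columns* with supports $\{d_1,d_1'\}$ and $\{d_2,d_2'\}$. Finally, for each occurrence $o$ in $C_s$, create two columns with supports

$$D_o\cup\{y_{s-1}\}\quad\text{and}\quad D_o\cup\{y_s\}.$$

We identify columns with their supports.

Suppose that $\varphi$ is satisfiable. Choose one true occurrence in each clause, and let $R$ consist of their sets $D_o$ and all the $y_s$. No conflict column is in $R$. Given a column $D_o\cup\{y\}$ in $R$, take a row $d\in D_o$, the other column $D_o\cup\{y'\}$ of $o$, and the other column $D_{o'}\cup\{y\}$ in $R$ that contains $y$. With the rows $d$ and $y$, these three columns form (2.1). As $r\ge3$, no column is in $(D_o\setminus\{d\})\cup D_{o'}\cup\{y'\}$. Hence $R$ is blocked.

Suppose that $\varphi$ is unsatisfiable, and let $R$ be live. A conflict column $\{d_1,d_1'\}$ has no obstacle at all, because every other column containing $d_1$ contains $d_2$, and every other column containing $d_1'$ contains $d_2'$. The same holds for $\{d_2,d_2'\}$. So we may assume that no conflict column is in $R$.

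The occurrences with $D_o\subseteq R$ are then consistent, and some clause has no column in $R$. Choose $s$ such that an occurrence $o$ in $C_s$ has a column in $R$, while $C_{s-1}$ has none.

If $y_{s-1}\notin R$, then $D_o\cup\{y_s\}$ is the only column in $R$ that meets $D_o$, so it has no obstacle in $R$. If $y_{s-1}\in R$, consider the column $D_o\cup\{y_{s-1}\}$. An obstacle in $R$ would have to use a row $d\in D_o$, the row $y_{s-1}$, and columns $D_o\cup\{y_s\}$ and $D_{o'}\cup\{y_{s-1}\}$, with $o'\ne o$ in $C_s$. The column $D_{o'}\cup\{y_s\}$ rules this out. So $R$ is not blocked. $\square$

We turn to graphs. Let $A_G$ be the matrix whose columns are the incidence vectors of the nonempty stable sets $S$ of $G$, and put $c_S=|S|-1$. Singletons can absorb any slack, so (1.1) amounts to the weighted coloring program

$$\min\mathbf 1^Tx\quad\text{s.t.}\quad A_Gx=b,\quad x\ge0. \tag{2.2}$$

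The use of strong stable sets for this program is well known (cf. Hoàng (1994)).

**PROPOSITION.** *$A_G$ is adaptively greedy for $c$ if and only if $G$ is strongly perfect.*

*Proof.* Suppose that $\rho(R)$ is always strong in $G[R]$. A step of length $\delta$ lowers the largest slack weight of a clique by exactly $\delta$. The final value $\mathbf 1^Tx$ therefore equals the largest $b$-weight of a clique, which is a lower bound for (2.2).

Suppose that $\rho(R)$ misses a maximal clique $K$ of $G[R]$. Let $b$ equal $|R|$ on $K$, $1$ on $R\setminus K$, and $0$ elsewhere. Pair each vertex of $R\setminus K$ with a nonneighbor in $K$ and fill up with singletons. This gives a solution of value $|R||K|$. The algorithm still needs that much after its first step, so the rule fails. $\square$

## 3. Recognition complexity of strongly perfect graphs

From now on the input is a graph. The proof of Theorem 1 used a cycle of choices that block one another through (2.1), together with conflict pairs that cannot be blocked. We reproduce both in a graph.

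Start with a graph on a set $V$ that is partitioned into *blocks*, such that vertices in different blocks are always adjacent. Every stable subset of $V$ thus lies in one block. A block is *plain* if it is a stable set.

A *test* is a triple $t=(I_t,J_t,N_t)$ of pairwise disjoint subsets of $V$ such that no plain block meets both $I_t$ and $J_t$. For each test in a given family, add two new adjacent vertices $p_t,q_t$, and join

$$p_t\ \text{ to }\ V\setminus(J_t\cup N_t),\qquad q_t\ \text{ to }\ V\setminus(I_t\cup N_t). \tag{3.1}$$

No other edges are added. The nonadjacencies between $p_t,q_t$ and $N_t,J_t,I_t$ form the matrix (2.1).

Let $H$ be an induced subgraph of the resulting graph, identified with its vertex set. A test $t$ is *active* in $H$ if $H$ contains $p_t$ and $q_t$ and meets both $I_t$ and $J_t$. A plain block is *free* in $H$ if its intersection with $H$ is nonempty and is not contained in $N_t$ for any active test $t$.

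Part (a) of the next lemma is a form of the known fact that the roof of a house lies in no strong stable set (cf. Chudnovsky, Dibek, and Seymour (2021)). Part (b) shows that nothing else can go wrong.

**LEMMA 2.** (a) *If $t$ is active in $H$ and $S$ is a strong stable set of $H$, then $S\cap V\not\subseteq N_t$.*

(b) *If some plain block is free in $H$, then $H$ has a strong stable set.*

*Proof.* (a) Take a maximal clique $K$ of $H$ that contains $p_t$ and a vertex of $I_t$. Then $q_t\notin K$, so $K\setminus\{p_t\}\subseteq V\setminus N_t$. If $S\cap V\subseteq N_t$, this forces $p_t\in S$. By symmetry $q_t\in S$, which is impossible.

(b) Let $X$ be the intersection of the free block with $H$. We form $S$ by adding to $X$ at most one vertex from each set $T_t=\{p_t,q_t\}\cap H$. If some vertex of $X$ is adjacent to all of $T_t$, add nothing. Otherwise, if $|T_t|=1$, add its element. In the remaining case we have $|T_t|=2$ and $X\subseteq I_t\cup J_t\cup N_t$, and we choose as follows.

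(i) If $X$ meets $I_t$, add $q_t$. If $X$ meets $J_t$, add $p_t$. At most one of these applies.

(ii) If $X\subseteq N_t$, then $t$ is not active, so $H$ misses $I_t$ or $J_t$. Add $q_t$ if $H$ misses $I_t$, and add $p_t$ otherwise.

No added vertex has a neighbor in $X$, so $S$ is stable.

Suppose that a maximal clique $K$ of $H$ misses $S$. Every vertex of $X$ is adjacent to all of $K\cap V$. By maximality, no vertex of $X$ is adjacent to all of $K\setminus V$. Hence $K\setminus V$ is a nonempty subset of some $T_t$ from which a vertex was added. Say that $q_t$ was added and $K\setminus V=\{p_t\}$; the other case is symmetric.

Since $p_t$ has no neighbor in $X$, the set $X$ misses $I_t$. So we are in case (ii), and $H$ misses $I_t$. Every neighbor of $p_t$ in $H\cap V$ is then adjacent to $q_t$. Thus $K\cup\{q_t\}$ is a clique, a contradiction. $\square$

Consider the following decision problem.

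*Instance.* A graph $G$.

*Question.* Is $G$ strongly perfect?

A graph is *weakly chordal* if neither it nor its complement has an induced cycle of length at least five. Such graphs are perfect (Hayward (1985)).

**THEOREM 2.** *The problem above is coNP-complete, even for weakly chordal graphs.*

*Proof.* Membership in coNP follows from standard facts. The Proposition's coloring argument shows that strongly perfect graphs are perfect. An imperfect graph is certified by an odd hole or odd antihole (Chudnovsky et al. (2006)).

If $H$ is perfect, nonnegativity and the clique inequalities describe its stable set polytope (Chvátal (1975)). The system

$$w\ge0,\qquad w(K)=1\quad\text{for all maximal cliques }K\text{ of }H \tag{3.2}$$

then defines a face of this polytope, so it is solvable exactly when $H$ has a strong stable set. If it is unsolvable, Helly's theorem gives at most $|H|+1$ maximal cliques whose equations have no nonnegative solution. Such a list can be checked in polynomial time, and it excludes a strong stable set in any graph.

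For hardness, let $\varphi$ be a CNF formula with nonempty clauses $C_1,\dots,C_r$, where $r\ge2$ and indices are taken modulo $r$. Let $L^+$ be the set of its variables and $L^-$ the set of their negations, and regard clauses as subsets of $L=L^+\cup L^-$. Put $V=L\cup\{y_1,\dots,y_r\}$. The blocks are the complementary pairs of literals and the singletons $\{y_s\}$, and all are plain. The tests are

$$(C_s,\{y_{s-1}\},\{y_s\}),\qquad s=1,\dots,r, \tag{3.3}$$

$$(\{y_1\},\{y_2\},L^+),\qquad(\{y_1\},\{y_2\},L^-). \tag{3.4}$$

We claim that the resulting graph $G_\varphi$ is strongly perfect if and only if $\varphi$ is unsatisfiable.

Given a satisfying assignment, let $H$ arise by deleting the false literals. All tests are active in $H$. Every stable subset of $H\cap V$ has at most one element, and it lies in some $N_t$. By Lemma 2(a), $H$ has no strong stable set.

Conversely, let $H$ be a nonempty induced subgraph without a strong stable set. Then $H$ meets $V$, since otherwise its components would be cliques. By Lemma 2(b), no block is free. So some test is active, and hence $H$ contains some $y_s$.

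As $\{y_s\}$ is not free, its test in (3.3) is active. Thus $H$ meets $C_s$ and contains $y_{s-1}$. Going around the cycle, we find that $H$ meets every clause. Moreover, $H$ contains no complementary pair, because such a pair lies in no $N_t$ and would be free. So $H\cap L$ extends to a satisfying assignment. This proves the claim.

It remains to show that $G_\varphi$ is weakly chordal. We use three properties:

- $V$ induces a complete multipartite graph with parts of size at most two.
- The other vertices induce a graph with components of size at most two.
- No induced path on four vertices has a part as its ends and a component as its interior. This holds because no block meets both $I_t$ and $J_t$.

The complement of such a path is again a path, with ends and interior exchanged. So the complement of $G_\varphi$ has the same three properties, with $V$ and the set of test vertices exchanged. It therefore suffices to show that these properties exclude an induced cycle $Z$ of length at least five.

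The set $Z\cap V$ induces a complete multipartite subgraph of $Z$, so it is a stable set, an edge, or a path on three vertices. If it is an edge or has at most one vertex, the rest of $Z$ lies in one component, and $|Z|\le4$. Otherwise $Z\cap V$ consists of a part of size two and possibly one common neighbor. One of the two arcs of $Z$ between the vertices of this part has at least three edges, and its interior avoids $V$. That arc violates the third property. $\square$

A graph is *fractionally strongly perfect* if (3.2) is solvable for every nonempty induced subgraph $H$. For the complementary graph, this is the local pooling condition under which Dimakis and Walrand (2006) prove the stability of longest-queue-first scheduling (cf. Chudnovsky, Ries, and Zwols (2011)). The Helly certificate applies to this property as well, and on perfect graphs it coincides with strong perfection. We obtain the following.

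**COROLLARY 1.** *Recognizing fractionally strongly perfect graphs is coNP-complete.*

Theorem 2 leaves room for a simple list of obstructions that are merely hard to locate, as happens for box-greedy matrices. We now address the list itself. Call a graph an *obstruction* if it is not strongly perfect but all its proper induced subgraphs are. An obstruction has no strong stable set.

The class DP consists of the intersections of a language in NP with a language in coNP. Given CNF formulas $\varphi$ and $\psi$, it is DP-complete to decide whether $\varphi$ is unsatisfiable and $\psi$ is satisfiable (Papadimitriou and Yannakakis (1984)).

**THEOREM 3.** *Deciding whether a graph is an obstruction is DP-complete.*

*Proof.* A graph $G$ is an obstruction if and only if $G$ is not strongly perfect and every $G-v$ is. By Theorem 2, this problem is in DP.

Let $\varphi$ be as in the proof of Theorem 2, and let $\psi$ be a formula on other variables. Delete the tautological clauses of $\psi$ and add two unit clauses on two new variables. Then $\psi$ has at least two variables, and no literal belongs to all its clauses.

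We build $G$ by extending the construction of $G_\varphi$. Add singleton blocks $\{e^+\}$ and $\{e^-\}$, and one nonplain block $Y=Q\cup W$. Here $Q$ is a stable set with one vertex for each clause of $\psi$, and $W$ consists of the variables of $\psi$ and their negations. Two literals in $W$ are adjacent unless they are complementary. A literal is adjacent to a clause in $Q$ unless it belongs to that clause.

List all vertices of the blocks defined so far as $u_1,\dots,u_\nu$. Add singleton blocks $\{z_1\},\dots,\{z_\nu\}$, indexed modulo $\nu$. This completes $V$. The tests are (3.3) and

$$(\{y_1\},\{y_2\},L^+\cup\{e^+\}),\qquad(\{y_1\},\{y_2\},L^-\cup\{e^-\}), \tag{3.5}$$

$$(\{z_1\},\{z_2\},L), \tag{3.6}$$

$$(\{u_i\},\{z_{i-1}\},\{z_i\}),\qquad i=1,\dots,\nu. \tag{3.7}$$

We call the $i$th triple in (3.7) the test *of* $u_i$. Finally, enlarge every $N_t$ by $Y\setminus Y_t$, where the clique $Y_t\subseteq Y$ is chosen as follows:

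- For the test of a clause $a\in Q$, let $Y_t=\{a\}$.
- For the test of a literal in $W$, let $Y_t$ consist of that literal and one of its neighbors in $Q$.
- For any other test, let $Y_t$ consist of one arbitrary vertex of $Q$.

Every plain block is contained in $N_t$ for exactly one test $t$, and every $N_t$ contains a plain block. The theorem follows from two claims.

*Claim 1. $G$ has a strong stable set if and only if $\psi$ is unsatisfiable.*

Let $S$ be a strong stable set of $G$. All tests are active in $G$. By Lemma 2(a), $S\cap V$ is not contained in a plain block, so $S\cap V\subseteq Y$. Applying Lemma 2(a) to the test of $a\in Q$ gives $a\in S$. Every literal in $W$ has a neighbor in $Q$, and therefore $S\cap V=Q$.

If $\psi$ had a satisfying assignment, its true literals would form a clique. A maximal clique containing them has no vertex in $Q$. It has no test vertex either, since each $Y_t$ contains at most one literal. It would thus miss $S$, a contradiction.

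Conversely, let $\psi$ be unsatisfiable. Let $S$ consist of $Q$ and the vertices $q_t$ for the tests of the members of $Q$. This set is stable. Consider a clique $K$ that misses $S$.

If $K\subseteq V$, then $K\cap W$ is a consistent set of literals. Some clause in $Q$ contains none of them and can be added to $K$. If $K$ contains a vertex of the test $t$, then $K\cap Y\subseteq Y_t$. The vertex in $Y_t\cap Q$ is adjacent to the rest of $Y_t$, to all of $V\setminus Y$, and to $p_t$. It is also adjacent to $q_t$ unless $q_t\in S$. So it can be added to $K$. In both cases $K$ is not maximal, and hence $S$ is strong.

*Claim 2. All nonempty proper induced subgraphs of $G$ have strong stable sets if and only if $\varphi$ is unsatisfiable.*

Since $G_\varphi$ is a proper induced subgraph of $G$, the condition is necessary. Assume that $\varphi$ is unsatisfiable, and let $H$ be a nonempty proper induced subgraph. In the first three cases below we find a free block, so that Lemma 2(b) applies.

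If $V\subseteq H$, some test $t$ has lost a vertex and is inactive. A plain block contained in $N_t$ is free.

If $V\not\subseteq H$ and $H$ contains some $z_i$, then one of the blocks $\{z_i\}$ is free. Otherwise, going around the cycle of tests (3.7) would give $V\subseteq H$.

If $H$ contains no $z_i$ but meets a plain block, the tests (3.6) and (3.7) are inactive. Suppose that no block is free. Then a test in (3.3) or (3.5) is active, so $H$ contains some $y_s$. As in the proof of Theorem 2, $H$ meets every clause of $\varphi$ and contains no complementary pair from $L$. This contradicts the unsatisfiability of $\varphi$.

There remains the case $H\cap V\subseteq Y$. If the neighbors of a vertex $v$ form a clique, a strong stable set of $H-v$ yields one of $H$: add $v$ if the set contains none of its neighbors. In the present case, the neighbors of $q_t$ in $H$ lie in the clique $Y_t\cup\{p_t\}$. Once $q_t$ is removed, those of $p_t$ lie in $Y_t$. So we may assume that $H\subseteq Y$.

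If $H$ contains complementary literals $\ell$ and $\bar\ell$, these form a strong stable set. Indeed, a clique missing both contains at most one clause, and that clause is adjacent to $\ell$ or to $\bar\ell$, so the clique is not maximal. If $H$ contains $\ell$ but not $\bar\ell$, then $\ell$ and its nonneighbors in $H$ form a stable set, and every maximal clique meets it. If $H$ contains no literal, it is itself stable. This proves Claim 2.

Thus $G$ is an obstruction if and only if $\varphi$ is unsatisfiable and $\psi$ is satisfiable. $\square$

**COROLLARY 2.** *Unless* NP = coNP, *the class of obstructions is neither in* NP *nor in* coNP. *Unconditionally, there are $2^{\Omega(n^2)}$ nonisomorphic obstructions with at most $n$ vertices.*

*Proof.* A DP-hard problem is both NP-hard and coNP-hard, which gives the first statement.

For the second, fix a satisfiable $\psi$. Let $\varphi$ have $k$ variables, two contradictory unit clauses, and $k$ further clauses that are arbitrary nonempty subsets of $L^+$. The construction gives $(2^k-1)^k$ distinct labeled obstructions on $O(k)$ vertices. Each isomorphism class contains only $2^{O(k\log k)}$ of them. $\square$

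## 4. Remarks and open problems

The known infinite families of obstructions are obtained from basic graphs by explicit operations. Suppose that the obstructions were exactly the graphs having a derivation of some such kind, with polynomial length and checkable in polynomial time. By Corollary 2, this would imply NP = coNP. Constructive lists should therefore be sought in restricted classes.

Our graphs have large cliques and large stable sets. We do not know whether strong perfection can be recognized in polynomial time when the clique number or the stability number is bounded by a constant. In the second case $A_G$ has polynomial size, so the question is close to the setting of Theorem 1.

Finally, the matrices built from unsatisfiable formulas in Theorem 1 are solved by a simple rule, although it is hard to tell that the rule always applies. Box constraints remove this difficulty by making adaptive choice equivalent to a fixed order. It would be interesting to know which weaker conditions on a matrix have the same effect.
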